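# When does optimal adaptation depend on the statistical model?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $\mathfrak F$ be a set of probability densities on $[0,1]^d$, and let $G$ map $\mathfrak F$ into a set with a semi-metric $\ell$. We compare the estimation of $G(f)$ from an i.i.d. sample with its estimation in Gaussian white noise.

We show that the two models agree on the existence of optimally-adaptive estimators, for all regular problems, if and only if the smoothness of $\mathfrak F$ exceeds $1/2$. The positive part follows from a Cramér-type strengthening of Le Cam equivalence, in which exponentially small probabilities are reproduced with vanishing *relative* error. We find the exact exponent of the zone where this is possible.

### *1.1. Models.*

Fix $L>1$ and $\vec\beta\in(0,\infty)^d$, and define $\beta$ by $1/\beta=\sum_j1/\beta_j$. In the isotropic case, $\beta$ is the smoothness divided by $d$.

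Let $\mathbb H(\vec\beta,L)$ consist of the functions on $[0,1]^d$ whose restriction to any segment parallel to the $j$-th axis has $C^{\beta_j}$-norm at most $L$, $j=1,\dots,d$. This norm is the sum of the sup-norms of the derivatives of order less than $\beta_j$ and the Hölder seminorm of the last of them. Put

$$\mathfrak F=\Big\{f\in\mathbb H(\vec\beta,L):\ f\ge 1/L,\ \int f=1\Big\}.$$

**Density Model.** The observation consists of $n$ i.i.d. vectors with density $f$. Its law is $P_f^n$.

**White Gaussian Noise Model.** The observation is $Y(\varphi)=\int2\sqrt f\,\varphi+n^{-1/2}\int\varphi\,\mathrm dW$, $\varphi\in\mathbb L_2$. We identify it with its sequence of coordinates in an orthonormal basis. Its law is $Q_f^n$.

In the proofs we also use the law $\Pi_f^n$ of the Poisson process with intensity $nf$. In $Q_f^n$ and $\Pi_f^n$ the number $n$ need not be an integer.

### *1.2. Estimation problems.*

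A problem consists of $G$, $\ell$, a number $q\ge1$ and a scale $\{\mathbb F_\vartheta,\vartheta\in\Theta\}$ of arbitrary subsets of $\mathfrak F$. In either model set

$$\mathcal R_n[\tilde G;f]=\big(\mathbb E_f\,\ell^q(\tilde G,G(f))\big)^{1/q},\qquad \phi_n(\mathbb F)=\inf_{\tilde G}\sup_{f\in\mathbb F}\mathcal R_n[\tilde G;f].$$

An estimator $\hat G_n$ is *optimally-adaptive* if

$$\limsup_{n\to\infty}\ \phi_n^{-1}(\mathbb F_\vartheta)\sup_{f\in\mathbb F_\vartheta}\mathcal R_n[\hat G_n;f]<\infty,\qquad\forall\vartheta\in\Theta .$$

We call a problem *regular* if it has two properties:

- $D:=\sup_{f,f'\in\mathfrak F}\ell(G(f),G(f'))<\infty$;
- for each $\vartheta$ there is $C(\vartheta)$ such that, in at least one of the two models, $\phi_n(\mathbb F_\vartheta)\ge n^{-C(\vartheta)}$ for all large $n$.

Below, $c$ and $C$ denote positive constants depending only on $d,\vec\beta,L$ and the exponent $\gamma$ introduced in the next section. The number $n$ is always large enough.

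## 2. Minimax adaptive estimation in the two models.

### *2.1. Dependence on the model.*

Optimally-adaptive estimators may fail to exist [12]. Sufficient conditions for existence and for nonexistence are given in [13], and linear functionals on convex classes in white noise are treated in [5]. Lepski [14] singles out, as the main challenge of the theory, the way in which existence depends on the model, the target, the loss and the scale. We settle the dependence on the model for the two models considered there.

*PROBLEM: For which $\vec\beta$ is it true that a regular problem admits an optimally-adaptive estimator in one model exactly when it admits one in the other?*

Nussbaum [15] proved that the models are equivalent in Le Cam's sense for $d=1$ and $\beta>1/2$; see also [1]. Brown and Zhang [3] showed that this fails at $\beta=1/2$. Ray and Schmidt-Hieber [17] found the order of the Le Cam distance, $n^{-(2\beta-1)/(4\beta+2)}$, for $d=1$ and $1/2<\beta\le1$.

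These results do not decide the problem. The Le Cam distance enters $\mathcal R_n^q$ additively, and already for $q=2$ it exceeds the usual minimax value $n^{-2\beta/(2\beta+1)}$. Moreover, adaptation is governed by events of polynomially small probability [12], [2], which the Le Cam distance need not control. Thus exact pointwise adaptation, for example, was worked out separately in white noise [19] and for densities [4].

### *2.2. Existence of adaptive estimators.*

Set

$$\kappa=\min\Big\{\frac{2\beta-1}{2\beta+1},\ \frac{\beta}{3\beta+1}\Big\}.$$

**Theorem 1.** *The two models agree on the existence of an optimally-adaptive estimator in every regular problem if and only if $\beta>1/2$. More precisely:*

**(i)** *Let $\beta>1/2$ and $0<\gamma<\kappa$. There is a sequence $\varepsilon_n\to0$, the same for all problems, with the following property. If $D<\infty$, then for any estimator $\tilde G$ in either model there is an estimator $\hat G$ in the other such that*

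$$\mathcal R_n[\hat G;f]\le e^{\varepsilon_n}\,\mathcal R_n[\tilde G;f]+3De^{-n^\gamma/q},\qquad\forall f\in\mathfrak F.\tag{2.1}$$

**(ii)** *Let $\beta\le1/2$. There exist $G:\mathfrak F\to[0,1]$ and two classes $\mathbb F_0,\mathbb F_1$ such that, for $\ell(u,v)=|u-v|$ and every $q\ge1$, the problem is regular and has an optimally-adaptive estimator in white noise, but has none in the Density Model.*

For a regular problem, (2.1) shows that the ratio of the two minimax risks tends to one on each $\mathbb F_\vartheta$. It also shows that a family of normalizations attained in one model is attained in the other, with the same asymptotic constants. Hence, for $\beta>1/2$, the adaptive rate, the price for adaptation and the possibility of sharp adaptation are common to both models.

Since (2.1) holds for each $f$, it also transfers the risk bound of any $\ell$-oracle inequality, such as those of [14].

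### *2.3. Equivalence with relative error.*

For probability measures write $P\preceq_{\varepsilon,\delta}Q$ if

$$P(A)\le e^{\varepsilon}Q(A)+\delta\quad\text{for all events }A.$$

Write $P\approx_{\varepsilon,\delta}Q$ if $Q\preceq_{\varepsilon,\delta}P$ holds as well. This relation is borrowed from differential privacy [7].

The relation $P\preceq_{\varepsilon,\delta}Q$ means that $P\le e^\varepsilon Q+R$ for a measure $R$ of mass at most $\delta$. Therefore it extends from events to $[0,1]$-valued functions and is preserved by Markov kernels. When two such relations with $\varepsilon,\varepsilon'\le1$ are chained, the resulting parameters are at most $\varepsilon+\varepsilon'$ and $e(\delta+\delta')$.

For $\gamma>0$ put

$$\rho_n=n^{\frac\gamma2-\frac{2\beta-1}{4\beta+2}}+n^{\gamma-\frac{(1-\gamma)\beta}{2\beta+1}}.$$

Note that $\rho_n\to0$ if and only if $\gamma<\kappa$.

**Theorem 2.** *Let $\beta>1/2$, $\gamma>0$ and $\delta_n=e^{-n^\gamma}$.*

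**(i)** *If $\gamma<\kappa$, there are measurable maps $T_n,S_n$ between the two sample spaces such that, with $\varepsilon_n=C\rho_n\ln^3n$,*

$$T_nP_f^n\approx_{\varepsilon_n,\delta_n}Q_f^n,\qquad S_nQ_f^n\approx_{\varepsilon_n,\delta_n}P_f^n,\qquad\forall f\in\mathfrak F.$$

**(ii)** *Suppose that a Markov kernel $K$ satisfies either $KP_f^n\preceq_{\varepsilon,\delta_n}Q_f^n$ for all $f\in\mathfrak F$, or $KQ_f^n\preceq_{\varepsilon,\delta_n}P_f^n$ for all $f\in\mathfrak F$. Then $\varepsilon\ge c\min(1,\rho_n)$.*

*Thus, in each direction, a vanishing relative error down to the level $e^{-n^\gamma}$ is possible if and only if $\gamma<\kappa$.*

We add three comments.

1) As $\beta\to\infty$, $\kappa$ tends to $1/3$, the exponent of Cramér's zone for a single sum of i.i.d. variables. The formula for $\kappa$ changes at $\beta=(1+\sqrt5)/4$. Above this value the obstruction is one large deviation. Below it, the obstruction is the accumulated skewness of many small ones.

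2) Part (i) contains Le Cam equivalence in any dimension. The maps $T_n,S_n$ depend on the ambient class $\mathfrak F$, but not on $G,\ell,q$ or the scale.

3) The functional in Theorem 1(ii) is built for the purpose from error-correcting codes. Particular losses and scales may well behave alike in the two models for $\beta\le1/2$. Densities that are not bounded away from zero are outside our scope.

*Proof of Theorem 1(i), given Theorem 2(i).* Fix $f_*\in\mathfrak F$ and replace $\tilde G$ by $G(f_*)$ whenever $\ell(\tilde G,G(f_*))>2D$. For every $f$ this does not increase the loss, and it makes the loss at most $3D$. Let $\hat G$ be the composition of the modified estimator with $T_n$ or $S_n$. Applying Theorem 2(i) to the function $(\ell/3D)^q$ gives

$$\mathcal R_n^q[\hat G;f]\le e^{\varepsilon_n}\mathcal R_n^q[\tilde G;f]+(3D)^q\delta_n,$$

which implies (2.1). ∎

## 3. Coupling of a Poisson process with white noise.

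The construction in this section is the martingale embedding of Eldan, Mikulincer and Zhai [8], who bound the Euclidean mean square error. Dimension-free mean square bounds along eigen-coordinates are given in [18]. We need exponential moments in every direction.

Write $\|y\|_{(p)}=(\mathbb E|y|^p)^{1/p}$, $p\ge2$, where $|\cdot|$ is the Euclidean norm. In this section $C$ is absolute. Let $k$ be a Poisson variable with mean $\lambda\ge2$. We use three known facts.

First, for bounded i.i.d. vectors $y_i$ independent of $k$,

$$\Big\|\sum_{i\le k}y_i-\lambda\mathbb Ey_1\Big\|_{(p)}\le C\Big(\sqrt{p\lambda\mathbb E|y_1|^2}+p\operatorname{ess\,sup}|y_1|\Big).\tag{3.1}$$

This is [16, Theorem 4.1], passed to the Poisson limit.

Second, a continuous martingale started at zero satisfies $\|X_\tau\|_{(p)}\le C\sqrt p\,\|\langle X\rangle_\tau^{1/2}\|_{(p)}$, see [6].

Third, by [11], $k$ can be coupled with a standard normal $\zeta$ so that

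$$\|k-\lambda-\sqrt\lambda\,\zeta\|_{(p)}\le Cp\ln\lambda.\tag{3.2}$$

**Proposition 1.** *Let $\nu$ be a measure of mass $\lambda\in[2,\infty)$ on a box, and let $F$ be a measurable map from this box to the unit ball of $\mathbb R^M$. A Poisson process $N$ and a white noise $Z$, both with intensity $\nu$, can be coupled so that for all $v\in\mathbb R^M$ and $p\ge2$ the function $g=\langle v,F\rangle$ satisfies*

$$\|N(g)-\nu(g)-Z(g)\|_{(p)}\le Cp\,|v|\ln^{3/2}\lambda .$$

*Proof.* It suffices to couple the vectors $N(F)$ and $Z(F)$, since $N$ and $Z$ can then be drawn from their conditional laws. Let $\mu$ be the image of $\nu/\lambda$ under $F$. Set $\eta=1/(M\lambda)$ and $\tau=4\ln\lambda$.

1) *Embedding of one point.* Let $\mu_t$ be the probability measure proportional to $e^{\langle\theta_t,y\rangle-\langle y,U_ty\rangle/2}\mu(\mathrm dy)$, with mean $\xi_t$ and covariance $A_t$. Here $\theta_0=0$, $U_0=0$ and, for a standard Brownian motion $w$,

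$$\mathrm d\theta_t=J_t^2\xi_t\,\mathrm dt+J_t\,\mathrm dw_t,\qquad \mathrm dU_t=J_t^2\,\mathrm dt,\qquad J_t=(A_t+\eta I)^{-1}.$$

The coefficients are bounded Lipschitz functions of $(\theta,U)$, so the solution exists for all times.

By Itô's formula, $\mathrm d\mu_t(y)=\mu_t(y)\langle y-\xi_t,J_t\mathrm dw_t\rangle$. Hence $\mathbb E\mu_t=\mu$ and $\mathrm d\xi_t=\Gamma_t\mathrm dw_t$, where $\Gamma_t=A_tJ_t$ is symmetric and $0\le\Gamma_t\le I$. With $\Sigma_t=\mathbb E\Gamma_t^2$ we get $\frac{\mathrm d}{\mathrm dt}\mathbb EA_t=-\Sigma_t$.

The eigenvalues of $A_t$ are at most one, and each eigenvalue above $\eta$ contributes at least $1/4$ to $\operatorname{tr}\Gamma_t^2$. So $\operatorname{tr}\Gamma_t^2\ge\frac14(\operatorname{tr}A_t-1/\lambda)$, and

$$\mathbb E\operatorname{tr}A_\tau\le e^{-\tau/4}+1/\lambda=2/\lambda.\tag{3.3}$$

2) *The coupling.* Take independent copies of this process, independent of $(k,\zeta)$, and draw $y_i$ from $\mu_\tau^i$. The $y_i$ are i.i.d. with law $\mu$. Put $\hat\Sigma_t=\lambda^{-1}\sum_{i\le k}(\Gamma_t^i)^2$.

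The martingale $\sum_{i\le k}(\xi_t^i-\xi_0)$ has covariation $\lambda\hat\Sigma_t\mathrm dt$. By the representation theorem there is, on an extended space, a Brownian motion $\tilde w$ such that

$$\sum_{i\le k}y_i-\lambda\xi_0=(k-\lambda)\xi_0+\sqrt\lambda\int_0^\tau\hat\Sigma_t^{1/2}\mathrm d\tilde w_t+\sum_{i\le k}(y_i-\xi_\tau^i).$$

We include $(k,\zeta)$ in the initial $\sigma$-field, so $\tilde w$ is independent of $\zeta$. The left side has the law of $N(F)-\nu(F)$.

With an independent $\zeta'\sim\mathcal N(0,\mathbb EA_\tau)$, define

$$Z(F)=\sqrt\lambda\,\zeta\xi_0+\sqrt\lambda\int_0^\tau\Sigma_t^{1/2}\mathrm d\tilde w_t+\sqrt\lambda\,\zeta'.$$

This vector is Gaussian with covariance $\lambda(\xi_0\xi_0^\top+A_0)=\nu(FF^\top)$, as required.

Let $|v|=1$ and project both displays on $v$. The first terms are compared by (3.2). Each of the last terms has norm at most $Cp$, by (3.1) and (3.3). For the middle terms we show below that, for every $t$,

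$$\big\|(\hat\Sigma_t^{1/2}-\Sigma_t^{1/2})v\big\|_{(p)}\le C\sqrt{p/\lambda}\,\ln\lambda.\tag{3.4}$$

The martingale inequality and Minkowski's inequality then bound their difference by $Cp\sqrt\tau\ln\lambda$, which proves the proposition.

3) *Proof of (3.4).* Omit $t$. We have

$$\hat\Sigma^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty s^{1/2}\big[(s+\Sigma)^{-1}-(s+\hat\Sigma)^{-1}\big]\mathrm ds.$$

The bracket has operator norm at most $1/s$. So the range $s\le s_0:=p/\lambda$ contributes at most $\sqrt{s_0}$.

For $s>s_0$, the bracket applied to $v$ equals $(s+\hat\Sigma)^{-1}(\hat\Sigma-\Sigma)v_s$, where $v_s=(s+\Sigma)^{-1}v$ is not random. Also $|\Gamma^2v_s|\le1/s$ and $\mathbb E|\Gamma^2v_s|^2\le\langle v_s,\Sigma v_s\rangle\le\min(s^{-1},s^{-2})$. By (3.1) this range contributes at most

$$C\int_{s_0}^\infty\Big(\sqrt{s_0}\min(s^{-1},s^{-3/2})+s_0s^{-3/2}\Big)\mathrm ds\le C\sqrt{s_0}\,\ln\lambda.\qquad∎$$

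## 4. Proof of Theorem 2(i).

As in [15], we localize by sample splitting and couple likelihood ratios on small boxes. At confidence level $1-e^{-n^\gamma}$, however, a preliminary estimator is inaccurate on some of the boxes. The sharp exponent comes from treating those boxes separately.

Set $x=\lceil2n^\gamma\rceil$ and

$$m=n^{\frac1{2\beta+1}},\qquad a=m^{-\beta}=\sqrt{m/n},\qquad b=(x/n)^{\frac\beta{2\beta+1}}.\tag{4.1}$$

Then $a\le b$ and $\rho_n\asymp a\sqrt{mx}+xb$. In this section $\approx$ stands for $\approx_{\varepsilon,\delta}$ with $\varepsilon=C\rho_n\ln^3n$ and $\delta=Ce^{-x}$. Note that $\delta\le\delta_n$.

### *4.1. Preliminary estimator.*

For $k\ge1$, let $\mathcal P_k$ be the partition of the cube into equal boxes obtained by cutting the $j$-th side into $\lceil k^{\beta/\beta_j}\rceil$ parts. It has between $k$ and $2^dk$ elements. "Polynomial" will mean a polynomial of degree at most $\max_j\beta_j$ in each variable.

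On a box $B$ with sides $h_j$, every $g\in\mathbb H(\vec\beta,C)$ satisfies

$$\inf_{\text{polynomials }p}\|g-p\|_{\infty,B}\le C\sum_jh_j^{\beta_j}.\tag{4.2}$$

Indeed, if $I_j$ is Lagrange interpolation in the $j$-th variable, then $I-I_1\cdots I_d=\sum_jI_1\cdots I_{j-1}(I-I_j)$. Note also that $\sqrt f$ and $\ln f$ belong to $\mathbb H(\vec\beta,C)$ for $f\in\mathfrak F$.

Introduce the norm

$$\|g\|_*^2=\max_{S\subset\mathcal P_m,\ |S|\le x}\ \sum_{B\in S}\|g\|_{\infty,B}^2.$$

For a sufficiently large constant $C_1$, call $f$ and $f_0$ *close* if

$$\|f-f_0\|_*\le C_1a\sqrt{x\ln n},\qquad\|f-f_0\|_\infty\le C_1b\sqrt{\ln n}.\tag{4.3}$$

**Lemma 1.** *Let $t\in[n/4,n]$. Under each of $\Pi_f^t$ and $Q_f^t$ there is an estimator, with values in a finite subset of $\mathfrak F$, which is close to $f$ with probability at least $1-Ce^{-x}$ for every $f\in\mathfrak F$.*

*Proof.* Consider the Poisson case. For $k\le m$, let $\hat f_k$ be the unbiased linear estimator of the $\mathbb L_2$-projection of $f$ on the piecewise polynomials over $\mathcal P_k$. By (4.2) its bias is uniformly at most $Ck^{-\beta}$.

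A piecewise polynomial $\varphi$ with $\|\varphi\|_2=1$ has $\|\varphi\|_\infty\le C\sqrt m$. So for $y\le n/m$, Bernstein's inequality gives $|\langle\hat f_k-\mathbb E\hat f_k,\varphi\rangle|\le C\sqrt{y/n}$ with probability at least $1-2e^{-y}$.

There are at most $n^x$ sets $S\subset\mathcal P_k$ with $|S|\le x$. For each of them, the unit sphere of piecewise polynomials supported on $S$ has a $1/2$-net with at most $e^{Cx}$ points. Take $y=Cx\ln n$, which is less than $n/m$. With probability at least $1-e^{-x}$, for all such $S$,

$$\sum_{B\in S}\|\hat f_k-\mathbb E\hat f_k\|_{\infty,B}^2\le Ck\,x\ln n/n.$$

With $k=m$ this gives $\|\hat f_k-f\|_*\le Ca\sqrt{x\ln n}$. With $k=(n/x)^{1/(2\beta+1)}$ it gives $\|\hat f_k-f\|_\infty\le Cb\sqrt{\ln n}$.

Fix a finite $a$-net of $\mathfrak F$ in sup-norm. Select an element that satisfies these two inequalities in place of $f$, with $C+1$ for $C$, or an arbitrary element if there is none. On the event above such an element exists, and it is close to $f$.

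In the Gaussian case argue in the same way for $2\sqrt f$, and use $|f-f_0|\le C|\sqrt f-\sqrt{f_0}|$. ∎

### *4.2. Local equivalence.*

**Lemma 2.** *Let $f_0\in\mathfrak F$ and $t,t'\in[n/4,n]$ with $|t-t'|\le2\sqrt{nx}$. There are kernels $K,K'$ such that $K\Pi_f^t\approx Q_f^{t'}$ and $K'Q_f^{t'}\approx\Pi_f^t$ for all $f\in\mathfrak F$ close to $f_0$.*

*Proof.* 1) *Reduction to $t=t'$.* The map $Y\mapsto2\sqrt{f_0}+\sqrt{t/t'}\,(Y-2\sqrt{f_0})$ sends $Q_f^t$ to a shift of $Q_f^{t'}$. Under these two laws, their log-likelihood ratio is $\mathcal N(\pm\Delta^2/2,\Delta^2)$, where

$$\Delta=2|\sqrt t-\sqrt{t'}|\,\|\sqrt f-\sqrt{f_0}\|_2\le Cb\sqrt{x\ln n}.$$

It is bounded in absolute value by $Cxb\sqrt{\ln n}$ with probability at least $1-2e^{-x}$. So the two laws are related by $\approx$. The same holds with $t$ and $t'$ exchanged, and we may assume $t=t'$.

Put $\nu=tf_0\cdot\mathrm{Leb}$, $g=\ln(f/f_0)$ and $u=2(e^{g/2}-1)$. Observing $Y$ is the same as observing $Z(\varphi)=t\,(Y-2\sqrt{f_0})(\sqrt{f_0}\,\varphi)$, which under $f_0$ is a white noise with intensity $\nu$. The log-likelihood ratios of $f$ against $f_0$ in the two models are the sums over $B\in\mathcal P_m$ of

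$$\Lambda_B=N(g1_B)-\nu\big((e^g-1)1_B\big),\qquad\Lambda'_B=Z(u1_B)-\tfrac12\nu(u^21_B).$$

Set $D_B=\Lambda_B-\Lambda_B'$, $\alpha_B=a+\|g\|_{\infty,B}$ and $r_B=(\alpha_B/a)^2\ge1$. We have $\nu(B)\asymp a^{-2}$ and, by (4.3), $\alpha_B\le Cb\sqrt{\ln n}\le1$.

2) *Coupling on one box.* For $i\ge0$, cut the $j$-th side of $B$ into $2^{\lfloor i\beta/\beta_j\rfloor}$ equal parts. These partitions are nested, and the $i$-th has at most $2^i$ cells. By (4.2), $g$ is within $Ca2^{-i\beta}$ of a piecewise polynomial $p_i$ on the $i$-th partition. With $p_{-1}=0$ we get $\|p_i-p_{i-1}\|_\infty\le C\alpha_B2^{-i\beta}$.

Fix $i_*$, independent of $f$, so that $\|g-p_{i_*}\|_{\infty,B}\le a/n$. Let the coordinates of $F$ be the monomials rescaled to, and supported on, the cells of the levels $i\le i_*$, multiplied by $c2^{-i(2\beta-1)/4}$. Since $\beta>1/2$, we have $|F|\le1$ for small $c$. Moreover $p_{i_*}=\langle v,F\rangle$ with

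$$|v|^2\le C\alpha_B^2\sum_i2^i\,2^{-2i\beta}\,2^{i(2\beta-1)/2}\le C\alpha_B^2.$$

Apply Proposition 1 independently on each box. The resulting joint law $\mathbf P_0$ of $(N,Z)$ does not depend on $f$. With all functions restricted to $B$,

$$D_B=\big[N(g)-\nu(g)-Z(g)\big]+Z(g-u)-\nu\big(e^g-1-g-u^2/2\big).$$

In the bracket, $p_{i_*}$ is handled by Proposition 1, and $g-p_{i_*}$ contributes at most $Cpa$ by (3.1). Further, $|g-u|\le C\alpha_B^2$ and $|e^g-1-g-u^2/2|\le C\alpha_B^3$. Hence, under $\mathbf P_0$,

$$\|D_B\|_{(p)}\le C\alpha_B\big(p\ln^{3/2}n+\sqrt{pr_B}+r_B\big)\le C\alpha_B(p+r_B)\ln^{3/2}n.\tag{4.4}$$

3) *Change of measure.* Let $\mathbf P=e^{\sum\Lambda_B}\mathbf P_0$ and $\mathbf P'=e^{\sum\Lambda'_B}\mathbf P_0$. The boxes remain independent under both. We have

$$\mathbf E_0e^{2\Lambda_B}=e^{\nu((e^g-1)^21_B)}\le e^{Cr_B},\qquad\mathbf E_0e^{2\Lambda'_B}=e^{\nu(u^21_B)}\le e^{Cr_B}.$$

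Sum the exponential series using (4.4), and apply the Cauchy–Schwarz inequality. Under both $\mathbf P$ and $\mathbf P'$ this gives

$$\mathbf E\exp\Big\{\frac{c\,|D_B|}{\alpha_B\ln^{3/2}n}\Big\}\le e^{Cr_B}.\tag{4.5}$$

4) *Summation over the boxes.* Let $S$ consist of the $x$ boxes with the largest $\alpha_B$, or of all boxes if there are fewer than $x$. By (4.3), $\sum_{B\in S}r_B\le Cx\ln n$. Consequently $r_B\le C\ln n$ for $B\notin S$.

By (4.5), independence and Markov's inequality, with probability at least $1-e^{-x}$,

$$\sum_{B\in S}|D_B|\le C\max_B\alpha_B\cdot x\ln^{5/2}n\le Cxb\ln^3n.$$

For $B\notin S$, (4.5) and Jensen's inequality give $\mathbf Ee^{|D_B|/\sigma}\le2$ with $\sigma=Ca\ln^3n$. The mean of $e^{-D_B}$ under $\mathbf P$ equals one, and so does the mean of $e^{D_B}$ under $\mathbf P'$. Therefore, under both laws,

$$|\mathbf ED_B|\le\mathbf E\big[D_B^2e^{|D_B|}\big]\le C\sigma^2.$$

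By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{B\notin S}D_B\Big|\le C\big(m\sigma^2+\sigma\sqrt{mx}+\sigma x\big)\le C\rho_n\ln^3n.$$

Here we used $\sigma\sqrt m\to0$. Since $\sum_BD_B=\ln(\mathrm d\mathbf P/\mathrm d\mathbf P')$, we conclude that $\mathbf P\approx\mathbf P'$.

Let $K$ and $K'$ be the conditional laws under $\mathbf P_0$ of $Y$ given $N$ and of $N$ given $Y$. The marginals of $\mathbf P$ are $\Pi_f^t$ and $K\Pi_f^t$. Those of $\mathbf P'$ are $K'Q_f^t$ and $Q_f^t$. The lemma follows. ∎

### *4.3. Construction of the maps.*

1) Let $n_\pm=n\pm3\sqrt{nx}$. Each of the events $\mathrm{Poisson}(n_-)\ge n$ and $\mathrm{Poisson}(n_+)<n$ has probability at most $e^{-x}$. Discarding observations therefore gives kernels

$$P_f^{n-1}\to\Pi_f^{n_-},\qquad\Pi_f^{n_+}\to P_f^n,\tag{4.6}$$

with total variation error at most $e^{-x}$.

2) There are exact kernels, in both directions, between $\Pi_f^{n_\pm}$ and two independent copies of $\Pi_f^{n_\pm/2}$. The same is true of $Q_f^n$ and two copies of $Q_f^{n/2}$.

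Take a pair of independent observations, each either Poisson or Gaussian. Compute the estimator of Lemma 1 from one of them, and use it as $f_0$ in Lemma 2 to convert the other. Integrating over the first observation shows that the resulting law is $\approx$ to the desired product law.

Two such steps convert a Poisson pair into a Gaussian pair, or conversely. Together with (4.6), this gives kernels $P_f^{n-1}\to Q_f^n$ and $Q_f^n\to P_f^n$ of the required accuracy.

3) Each kernel can be realized as a measurable function of the data and an independent uniform variable. It remains to extract this variable from the data.

In the Density Model use the fractional part of $2^J$ times the first coordinate of the unused $n$-th observation. By equicontinuity of $\mathfrak F$, its law is within $e^{-x}$ of the uniform law in total variation if $J$ is large.

In white noise, the mean of the $J$-th coordinate of $Y$ tends to zero as $J\to\infty$, uniformly on the compact set $\mathfrak F$. Apply to this coordinate a measurable map that sends $\mathcal N(0,1/n)$ to $\mathcal N(0,1/n)\otimes\mathrm{Unif}[0,1]$, and put the first component in its place. For large $J$ the total variation error is at most $e^{-x}$. ∎

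## 5. Proof of Theorem 2(ii).

Decreasing $\gamma$ weakens the hypothesis, and $\rho_n\ge1$ at $\gamma=\kappa$. So we may assume $\gamma\le\kappa$, and also $\varepsilon\le1$. Put $x=n^\gamma$ and keep the notation (4.1). We must show that $\varepsilon\ge c\max(xb,a\sqrt{mx})$.

### *5.1. Families of densities.*

Fix smooth functions $\psi,\chi$ with disjoint supports inside $(0,1)^d$, such that $\int\psi=0$, $\int\psi^2=1$, $\int\psi^3>0$ and $\int\chi>0$.

For small $h$ of either sign, let $u_h=h\psi-h'\chi$, where $h'=O(h^2)$ is determined by $\int(1+u_h)^2=1$. Both $h'$ and $\|u_h\|_2^2=h^2+O(h^4)$ depend on $|h|$ only.

Let $u_{h,B}$ be $u_h$ transported affinely to the box $B$. For $\theta\in\{0,1\}^{\mathcal P_k}$ put

$$\sqrt{f_\theta}=1+\sum_B\theta_Bu_{h,B}.\tag{5.1}$$

If $|h|\le c_0k^{-\beta}$, then $f_\theta-1\in\mathbb H(\vec\beta,Cc_0)$. So $f_\theta\in\mathfrak F$ for a small constant $c_0$.

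Since $\int u_h=-\frac12\|u_h\|_2^2$, Taylor's formula gives, for complex $s$ with $|\operatorname{Re}s|\le2$,

$$\Psi_h(s):=\int\big[(1+u_h)^{2s}-1\big]=-2s(1-s)\|u_h\|_2^2+c_\psi s(1-s)(1-2s)h^3+O\big((1+|s|)^4h^4\big),\tag{5.2}$$

where $c_\psi=\frac23\int\psi^3$. For two laws with densities $p_0,p_1$ write $H_s=\int p_1^sp_0^{1-s}$.

### *5.2. One large deviation.*

Take $k=(n/x)^{1/(2\beta+1)}$ and $h=c_1b$, with $c_1\le c_0$ small. Compare $f\equiv1$ with a density (5.1) that has a single bump, on a box of volume $V$. Then $2^{-d}c_1^2x\le nVh^2\le c_1^2x$, and in the two models

$$H_s^P=(1+V\Psi_h(s))^n,\qquad H_s^Q=e^{-2s(1-s)nV\|u_h\|_2^2}.$$

For $s\in\{1/4,3/4\}$ both quantities exceed $e^{-x/8}$. By (5.2), $\ln(H_s^P/H_s^Q)$ is at least $cxb$ for $s=1/4$, and at most $-cxb$ for $s=3/4$.

Suppose that $KP_f^n\preceq_{\varepsilon,\delta_n}Q_f^n$. A kernel cannot decrease $H_s$. Subadditivity of the powers $s$ and $1-s$, followed by Hölder's inequality, gives

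$$H_{1/4}^P\le e^\varepsilon\big(H_{1/4}^Q+3e^{-x/4}\big).$$

Hence $\varepsilon\ge cxb-3e^{-x/8}$, and the last term is negligible. For the opposite direction use $s=3/4$.

### *5.3. Expansion on one box.*

Fix $A=2^{-d}c_0^2$. Let $p_0,p_1$ be the densities of the Poisson processes on the unit cube with intensities $\lambda$ and $\lambda(1+u_h)^2$. Give them prior weights $1-\omega$ and $\omega$.

Let $\eta$ be the Bayes error in testing between them, and let $I$ be the mutual information between the label and the observation. Let $\eta_0,I_0$ be the same quantities for $\mathcal N(0,1)$ and $\mathcal N(2\sqrt A,1)$.

**Lemma 3.** *There are a rational $\omega\in(1/2,1)$ and $c_2,c_3>0$ such that, if $h\to0$ and $\lambda h^2=A+o(h)$, then*

$$\eta=\eta_0+c_2h+o(h),\qquad I=I_0-c_3h+o(h).$$

*Proof.* Let $s=\frac12+i\tau$. For $u,v>0$, Mellin inversion shows that

$$\frac1{2\pi}\int_{\mathbb R}\frac{w(\tau)}{1/4+\tau^2}\,u^{1-s}v^s\,\mathrm d\tau$$

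equals $\min(u,v)$ for $w=1$. For $w=\pi/\cosh\pi\tau$ it equals $(u+v)\ln(u+v)-u\ln u-v\ln v$. Hence $\eta$ and the conditional entropy of the label are, for these two choices of $w$,

$$\frac{\sqrt{\omega(1-\omega)}}{2\pi}\int\frac{w(\tau)}{1/4+\tau^2}\,e^{i\tau y}H_s\,\mathrm d\tau,\qquad y=\ln\frac\omega{1-\omega}.\tag{5.3}$$

Here $H_s=e^{\lambda\Psi_h(s)}$. For the normal pair it is replaced by $H_s^0=e^{-2A(1/4+\tau^2)}$.

By (5.2), for each fixed $\tau$,

$$(H_s-H_s^0)/h\to-2i\tau\,c_\psi A\,(1/4+\tau^2)H_s^0.$$

To pass to the limit in (5.3), fix $R\ge1$. The range $|\tau|>R/|h|$ contributes $O(|h|/R)$, since $|H_s|\le1$ and $|H_s^0|\le1$. On the remaining range,

$$\operatorname{Re}\Psi_h(s)\le-\int(1+u_h)\big[1-\cos(2\tau\ln(1+u_h))\big]\le-c_R\tau^2h^2,$$

as is seen by integrating only over $\{0<|\psi|\le1/(4R)\}$. Together with (5.2) this gives $|H_s-H_s^0|\le C_R|h|(1+|\tau|)^3e^{-c'_R\tau^2}$ on that range.

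Apply dominated convergence and then let $R\to\infty$. The quantity (5.3) differs from its normal counterpart by

$$h\,\frac{c_\psi A\sqrt{\omega(1-\omega)}}{\pi}\int w(\tau)\,\tau\sin(\tau y)\,H_s^0\,\mathrm d\tau+o(h).$$

For both choices of $w$, the last integral vanishes at $y=0$ and has a positive derivative there. Choose a rational $\omega$ slightly above $1/2$. ∎

### *5.4. Many small deviations.*

We count wrongly recovered coordinates under a nonuniform prior, an idea from [3] and [17], but we look far into the tail of this count. By Section 5.2 we may assume $a\sqrt{mx}\ge xb$. This implies $x=o(m)$.

In (5.1) take $k=m$, $M=|\mathcal P_m|$ and $h^2=AM/n$. Then $|h|\le c_0m^{-\beta}$ and $|h|\asymp a$. Let the $\theta_B$ be i.i.d. Bernoulli$(\omega)$. An estimator of $\theta$ incurs loss one if it makes at least $r$ errors, and zero otherwise.

In the Poisson and Gaussian models the coordinates are independent a posteriori. So the coordinatewise Bayes rule is optimal, and the Bayes risk is $\mathsf B(\eta)=\mathbb P(\mathrm{Bin}(M,\eta)\ge r)$, where $\eta$ is the Bayes error on one box.

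Under $Q^n$ this error is $\eta_0+O(h^2)$. Under $\Pi^{n_\pm}$ it is $\eta_0+c_2h+o(h)$ by Lemma 3, because $\sqrt{x/n}=o(h)$.

If $KP_f^n\preceq_{\varepsilon,\delta_n}Q_f^n$, take $h>0$ and precede $K$ by the second kernel in (4.6). If $KQ_f^n\preceq_{\varepsilon,\delta_n}P_f^n$, take $h<0$ and follow $K$ by the first. In both cases

$$\mathsf B(\eta')\le e^\varepsilon\mathsf B(\eta)+4e^{-x}$$

for some $\eta,\eta'$ that tend to $\eta_0\in(0,1)$ and satisfy $\eta'-\eta\ge ca$.

Choose $r=\lceil M\eta'+c_4\sqrt{Mx}\rceil$. For small $c_4$, Stirling's formula gives $\mathsf B(\eta')\ge e^{-x/2}$. At any $j\ge r$, the log-likelihood ratio of $\mathrm{Bin}(M,\eta')$ to $\mathrm{Bin}(M,\eta)$ is

$$M\,\mathrm{KL}(\eta',\eta)+(j-M\eta')\ln\frac{\eta'(1-\eta)}{\eta(1-\eta')}\ge ca\sqrt{mx}.$$

Thus $\mathsf B(\eta)\le e^{-ca\sqrt{mx}}\mathsf B(\eta')$, and $\varepsilon\ge ca\sqrt{mx}-8e^{-x/2}$. This completes the proof. ∎

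## 6. A problem in which adaptation depends on the model.

We prove Theorem 1(ii). Let $\beta\le1/2$. Sections 5.1 and 5.3 do not use any restriction on $\beta$.

White noise cannot distinguish between the families (5.1) with amplitudes $h$ and $-h$, because they are isometric. By Lemma 3, a sample carries more information about one of them than about the other. We place the rate of a code close to these two capacities.

### *6.1. One stage of the construction.*

Fix an integer $l\ge1$, put $\mathcal D_l=(2^{-l-1},2^{-l})\times(0,1)^{d-1}$, and let $n\to\infty$. The boxes of $\mathcal P_{\sqrt n}$ have volume $V\sim n^{-1/2}$. Select $M$ of them inside $\mathcal D_l$, so that $\omega M$ is an integer and $MV\to2^{-l-1}$.

Put $h^2=A/(nV)$. Since $\beta\le1/2$, we have $|h|\le c_0(\sqrt n)^{-\beta}$. Also $Mh^2\to A2^{-l-1}$. We use the densities (5.1) with bumps on the selected boxes only, and with $\theta$ in the set $\mathcal T$ of words that have exactly $\omega M$ ones.

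First consider the Poisson model $\Pi^t$ with $t=n\pm n^{2/3}$. Lemma 3 applies with $\lambda=tV$, because $n^{-1/3}=o(h)$. Let $\bar P$ be the law of the data when the $\theta_B$ are i.i.d. Bernoulli$(\omega)$, and put $\imath_\theta=\ln(\mathrm d\Pi_{f_\theta}^t/\mathrm d\bar P)$.

Under $f_\theta$, the variable $\imath_\theta$ is a sum of $M$ independent terms and has mean $MI$. Its law is the same for all $\theta\in\mathcal T$. By (5.2), under either hypothesis $\ln(p_1/p_0)$ has a nondegenerate normal limit and bounded exponential moments. Hence the variance of $\imath_\theta$ is $M(v_0+o(1))$ for some $v_0>0$, and Lyapunov's condition holds. Lemma 3 now gives

$$\frac{\imath_\theta-MI_0}{\sqrt{Mv_0}}\ \Longrightarrow\ \mathcal N\big(-\operatorname{sign}(h)\,d_l,\ 1\big),\qquad d_l=c_3\sqrt{A2^{-l-1}/v_0}.\tag{6.1}$$

Let $\Phi$ be the standard normal distribution function. Choose $z_l>0$ so large that

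$$\pi_l^+:=\Phi(-z_l+d_l)\ \ge\ l\,\pi_l^-,\qquad\text{where }\pi_l^-:=\Phi(-z_l-d_l).$$

These numbers do not depend on $n$.

**Lemma 4.** *There is a set of words $\mathcal C_l\subset\mathcal T$, with labels $\sigma:\mathcal C_l\to\{0,1\}$, such that in the Density Model:*

- *for $h<0$, the word $\theta\in\mathcal C_l$ can be recovered with maximal error probability at most $\pi_l^-+o(1)$;*
- *for $h>0$, every estimator of $\sigma(\theta)$ has maximal error probability at least $\pi_l^+/2-o(1)$.*

*Proof.* As in (4.6), it suffices to prove the first claim for $t=n-n^{2/3}$ and the second for $t=n+n^{2/3}$. Put $R=MI_0-z_l\sqrt{Mv_0}$ and $J=\lceil e^R\rceil$.

1) Let $h<0$. We use Feinstein's greedy construction [9]. The event $E_\theta=\{\imath_\theta>R+M^{1/4}\}$ has $\bar P$-probability at most $e^{-R-M^{1/4}}$.

Suppose that $\theta^1,\dots,\theta^{j-1}$ have been chosen, where $j\le J$. The union $U$ of their events satisfies $\bar P(U)\le e^{-M^{1/4}}$. Since $\mathcal T$ has prior mass at least $1/(M+1)$, some $\theta^j\in\mathcal T$ gives $U$ probability at most $(M+1)e^{-M^{1/4}}$.

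Decode to the first $j$ for which $E_{\theta^j}$ occurs. By (6.1), the error is at most $\pi_l^-+o(1)$, uniformly in $j$. In particular the $J$ words are distinct. They form $\mathcal C_l$.

2) Keep these words and let $h>0$. The argument is of the resolvability type [10]. Put $g_j=e^{\imath_{\theta^j}}1\{\imath_{\theta^j}\le R-M^{1/4}\}$ and $s_j=2\sigma(\theta^j)-1$. The average error of any estimator of the label is at least

$$\frac1J\int\min\Big(\sum_{s_j=1}g_j,\sum_{s_j=-1}g_j\Big)\mathrm d\bar P=\frac1{2J}\int\Big(\sum_jg_j-\Big|\sum_js_jg_j\Big|\Big)\mathrm d\bar P.$$

By (6.1), $\int g_j\,\mathrm d\bar P\to\pi_l^+$. For independent random signs, the mean of $\int|\sum_js_jg_j|\,\mathrm d\bar P$ is at most

$$\Big(\sum_j\int g_j^2\,\mathrm d\bar P\Big)^{1/2}\le\big(Je^{R-M^{1/4}}\big)^{1/2}=o(J).$$

Fix signs for which this bound holds. ∎

### *6.2. The functional and the classes.*

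Set $r_1=1$ and $r_{l+1}=r_l\pi_l^-$. For each $l$, carry out the construction of Section 6.1 at a sample size $n=n_l$. The increasing sequence $n_l$ is chosen successively, so large that $\sqrt{n_l}\ge1/r_{l+1}$ and that (6.2) and (6.3) below hold.

Let $\mathbb A^-$ consist of all densities $f_\theta$, $\theta\in\mathcal C_l$, $l\ge1$, taken with $h<0$. Let $\mathbb A^+$ consist of those taken with $h>0$, with one fixed small bump of the same form added to $\sqrt{f_\theta}$ inside $(1/2,1)\times(0,1)^{d-1}$. This bump marks the family. If $c_0$ is small, both families lie in $\mathfrak F$.

Define $G=r_l\,\sigma(\theta)$ on the densities of stage $l$ in both families, and $G=0$ on the rest of $\mathfrak F$. Finally, put

$$\mathbb F_i=\mathbb A^-\cup\{f\in\mathbb A^+:\ \text{the label of }f\text{ is }i\},\qquad i=0,1.$$

Both labels occur at every stage. Two densities in $\mathbb A^-$ of stage $l$ are at squared Hellinger distance at most $Cn_l^{-1/2}$. For $\sqrt{n_{l-1}}<n\le\sqrt{n_l}$, the two-point bound therefore gives $\phi_n(\mathbb A^-)\ge cr_l\ge c/n$ in both models. So the problem is regular.

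### *6.3. Adaptation is possible in white noise.*

The bumps of all stages have disjoint supports, and their $\mathbb L_2$-norms do not depend on the sign of $h$. Within either family, subtract the known part of the drift and take the coordinates of $Y$ along the normalized bumps. This statistic is sufficient, and it has the same law for corresponding members of $\mathbb A^-$ and $\mathbb A^+$. The loss is convex, so $\phi_n(\mathbb A^+)=\phi_n(\mathbb A^-)$ for every $n$.

The marking bump identifies the family with error probability at most $e^{-cn}$. Apply a nearly minimax $[0,1]$-valued estimator for the identified family. On $\mathbb A^-\cup\mathbb A^+$ its risk satisfies

$$\mathcal R_n^q\le2\phi_n^q(\mathbb A^-)+e^{-cn}\le3\phi_n^q(\mathbb F_i),\qquad i=0,1.$$

Hence it is optimally-adaptive.

### *6.4. Adaptation is impossible in the Density Model.*

Let $n=n_l$ and $f\in\mathbb F_i$, with $i$ known. We construct an estimator in two steps.

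First, the restriction of $f$ to $(2^{-l},1)\times(0,1)^{d-1}$ ranges over a finite set, which does not depend on $n_l$ or on the later stages. It can therefore be identified with error probability $o(1)$ as $n_l\to\infty$. This reveals the family, and it reveals $f$ itself if its stage is less than $l$.

Second, let $\psi_B$ be $\psi$ transported to $B$, and consider the empirical mean of $\sum_B\psi_B$, where $B$ runs over the boxes of stage $l$. Its expectation is $\omega MV(2h+O(h^2))$ if $f$ is of stage $l$, and zero otherwise. Its standard deviation is $O(n^{-1/2})=o(h)$. So stage $l$ is also recognized with error probability $o(1)$.

Now estimate $G(f)$ as follows.

- If the stage is less than $l$, return the exact value.
- If the stage is $l$ and $f\in\mathbb A^-$, decode by Lemma 4.
- If the stage is $l$ and $f\in\mathbb A^+$, return $i\,r_l$.
- Otherwise return zero, which is wrong by at most $r_{l+1}$.

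The numbers $r_l$ and $\pi_l^-$ were fixed before $n_l$, and $r_{l+1}^q\le r_l^q\pi_l^-$. For $n_l$ large enough we obtain

$$\phi_{n_l}^q(\mathbb F_i)\le2r_l^q\pi_l^-,\qquad i=0,1.\tag{6.2}$$

On the other hand, $\mathbb F_0\cup\mathbb F_1$ contains the whole of stage $l$ of $\mathbb A^+$. The marking bump does not affect the proof of Lemma 4, since the Poisson data outside the selected boxes are ancillary. Rounding an estimator of $G$ gives an estimator of the label. So, for $n_l$ large enough, every estimator $\tilde G$ satisfies

$$\max_{i=0,1}\ \sup_{f\in\mathbb F_i}\mathcal R_{n_l}^q[\tilde G;f]\ge(r_l/2)^q\,\pi_l^+/3.\tag{6.3}$$

By (6.2), (6.3) and the choice of $z_l$,

$$\inf_{\tilde G}\ \max_{i=0,1}\ \phi_{n_l}^{-1}(\mathbb F_i)\sup_{f\in\mathbb F_i}\mathcal R_{n_l}[\tilde G;f]\ge\tfrac12(l/6)^{1/q}\to\infty,\qquad l\to\infty.$$

Thus no optimally-adaptive estimator exists in the Density Model, and Theorem 1 is proved. ∎
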